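# On the Finite Sample Risk of the Nearest Neighbor Classifier When the Density May Vanish

Claude

*Autonomous unpublished manuscript*

***Abstract*—Psaltis, Snapp, and Venkatesh expanded the $m$-sample risk $R_m$ of the nearest neighbor classifier in powers of $m^{-1/n}$, with leading correction $c_2m^{-2/n}$. They assumed that the mixture density is bounded away from zero and that the two classes do not overlap near the boundary. We determine what survives without these assumptions when the class densities have Hölder smoothness $s$ on an $n$-dimensional cube. If the lower bound alone is dropped, the worst case of $|R_m-R_\infty|$ over a sufficiently large Hölder ball has exact order**

$$m^{-\min\{2/n,\ 3/(n+2),\ s/(s+n)\}}.$$

**The law $R_m=R_\infty+c_2m^{-2/n}+o(m^{-2/n})$ then holds for every problem if and only if $n\ge4$ and $s\ge 2n/(n-2)$. The next order of the expansion can fail in every dimension, even for infinitely differentiable densities whose mixture vanishes at only one point. If the boundary assumption is also dropped, the exact order is $m^{-\min\{2/(n+1),\ s/(s+n)\}}$.**

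***Index Terms*—Nearest neighbor classifier, rates of convergence, lower bounds, vanishing densities, Glaeser inequalities.**

## I. Introduction

Cover and Hart [1] showed that the risk $R_m$ of the nearest neighbor classifier tends to a limit $R_\infty$ no larger than twice the Bayes risk. For smooth problems, Cover [2] obtained the rate $m^{-2}$ on the line, and Fukunaga and Hummels [3] gave a heuristic argument for $m^{-2/n}$ in $\mathbb R^n$. Psaltis, Snapp, and Venkatesh [4] proved the complete expansion

$$R_m\sim R_\infty+\sum_{j\ge2}c_jm^{-j/n}, \tag{1}$$

which was extended to several neighbors in [5].

Besides smoothness, the proof of (1) uses two hypotheses. Hypothesis H2 of [4] bounds the mixture density away from zero on its support. Hypothesis H4 forbids the classes to overlap near the boundary. On the evidence of examples and simulations, the authors suggested that the scaling law might not need either one. *How much of (1) follows from smoothness of the class densities alone?*

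Later work has addressed each hypothesis. For closely related nearest neighbor statistics, Viel, Truquet, and Yamane [6] and Azadkia, Chen, and Han [7] show that a regular boundary preserves the order $m^{-2/n}$, provided the density is bounded below. Viel [8] allows the density to approach zero, under regularity of the regression function and integrability conditions. Cannings, Berrett, and Samworth [9] treat low densities for a growing number of neighbors, assuming bounds on the derivatives of the density relative to its value. Smoothness of the class densities does not by itself supply such conditions. Near a common zero of the densities, the posterior probability need not even extend continuously.

The closest result that we know with no condition on low densities concerns entropy. Jiao, Gao, and Han [10] bound the bias of the nearest neighbor entropy estimator on a torus by $O(m^{-s/(s+n)}\log m)$ for smoothness $s\le2$.

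We find the exact worst-case order of $|R_m-R_\infty|$ on a cube for every $s$ and $n$, with and without H4. The exponent $s/(s+n)$ appears, and so do two obstructions that further smoothness does not remove. Informally, suppose that the density nearly has a double zero along a hyperplane. A layer of width $a$ then has probability about $a^3$, and the posterior can change by a fixed amount across it. The sample resolves this change only when $ma^{n+2}$ is large, which suggests the exponent $3/(n+2)$. This is smaller than $2/n$ exactly when $n<4$. At the boundary a density can have a simple zero, and the same count gives $2/(n+1)$. We prove that both effects occur and that nothing worse does.

The upper bounds rest on two integral inequalities for nonnegative smooth functions. Their proofs borrow the rescaling method of Fefferman and Phong [11] and the argument behind Glaeser's inequality; see Ghisi and Gobbino [12] for related higher order estimates. The use of a local length scale defined by ratios of derivatives to the density follows Berrett and Samworth [13]. The interior lower bounds use a symmetry that turns $R_m-R_\infty$ into the integral of a square.

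Section II records exact formulas for the risk, Section III states the results, and Section IV proves them. Section V gives explicit examples.

*On Notation:* The feature space is $S=[-1,1]^n$, and $d(x)$ is the distance from $x$ to its boundary. We fix $t_0\in(0,1)$ and put $S'=\{x\in S:d(x)\ge t_0/2\}$. The closed Euclidean ball of radius $r$ at $x$ is $B(r,x)$, and the unit ball has volume $V_n$.

For $0<s<\infty$, let $k$ be the largest integer strictly less than $s$. The norm $\|g\|_s$ of $C^s$ is the least number that bounds, on $S$, all partial derivatives of $g$ of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. The Taylor polynomial of degree $k$ therefore has error $O(\|g\|_sr^s)$ at distance $r$.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $n,s,t_0$ and the bound $L$ introduced below.

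## II. Nearest Neighbor Classifier

### A. Finite Sample Risk

The two classes have prior probabilities $P_1,P_2$ and densities $f_1,f_2$, which are zero outside $S$. A *problem* is the pair $(p,q)=(P_1f_1,P_2f_2)$. Put

$$f=p+q,\qquad \eta=p/f,\qquad \mu(dx)=f(x)\,dx,\qquad \psi(r,x)=\mu(B(r,x)).$$

Integrals involving $\eta$ or negative powers of $f$ are taken over $\{f>0\}$.

The classifier gives a test point the label of the nearest of $m$ independent labeled points. As in [4], the test point and its neighbor have joint law

$$\nu_m(dx,dy)=m f(x)f(y)\big(1-\psi(|x-y|,x)\big)^{m-1}dx\,dy.$$

Their labels are conditionally independent, and $R_\infty=2\int\eta(1-\eta)\,d\mu$. Hence $R_m-R_\infty$ equals

$$D_m=\int(1-2\eta(x))(\eta(y)-\eta(x))\,d\nu_m. \tag{2}$$

We use the same formulas to define $\nu_m$ and $D_m$ for any *pair* of nonnegative functions on $S$ with $\int f\le1$. Note that $D_m=0$ if $p\equiv0$ or $q\equiv0$. Polar coordinates give

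$$m\int_{r<|y-x|\le r'}f(y)\big(1-\psi(|y-x|,x)\big)^{m-1}dy=(1-\psi(r,x))^m-(1-\psi(r',x))^m. \tag{3}$$

### B. Separated and Symmetric Pairs

The first assertion is a standard covering estimate (cf. [14, Ch. 6]).

*Assertion 1:* For $0<r\le1$, we have $\nu_m\{|x-y|>r\}\le C/(mr^n)$. If a pair is the sum of a fixed number of pairs whose supports are more than $r$ apart, then $D_m$ is additive over them up to $O(1/(mr^n))$.

*Proof:* Partition $S$ into $O(r^{-n})$ cells $Z$ of diameter at most $r$. By (3), the measure in question is at most $\sum_Z\mu(Z)e^{-m\mu(Z)}\le C/(mr^n)$. For separated supports, the part of (2) with $|x-y|\le r$ is exactly additive. ∎

*Assertion 2:* Let $F$ be odd and $G$ even under reflection in some hyperplane. The pair

$$p=\Big(F\cos\frac\pi8-G\sin\frac\pi8\Big)^2,\qquad q=\Big(F\sin\frac\pi8+G\cos\frac\pi8\Big)^2 \tag{4}$$

has $f=F^2+G^2$ and

$$D_m=\frac m2\iint\big[F(x)G(y)-F(y)G(x)\big]^2\big(1-\psi(|x-y|,x)\big)^{m-1}dx\,dy. \tag{5}$$

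*Proof:* Write $F+iG=\sqrt f\,e^{i\omega}$. Then $u=2\eta-1=\cos(2\omega+\pi/4)$, and (2) reads

$$D_m=\tfrac12\int u(x)(u(x)-u(y))\,d\nu_m.$$

The reflection preserves $\nu_m$ and sends $\omega$ to $\pi-\omega$, so it sends $u$ to $\sin(2\omega+\pi/4)$. Averaging the two resulting expressions for $D_m$ gives

$$D_m=\tfrac14\int\big[1-\cos2(\omega(x)-\omega(y))\big]d\nu_m=\tfrac12\int\sin^2(\omega(x)-\omega(y))\,d\nu_m,$$

which is (5). ∎

## III. Convergence Rate

*Hypotheses:*

**A1.** $\|p\|_s\le L$ and $\|q\|_s\le L$.

**A2.** $p(x)q(x)=0$ whenever $d(x)\le t_0$.

Hypothesis A1 takes the place of the smoothness hypotheses H1 and H3 of [4], and A2 is H4 for the cube. Nothing is assumed about small values or zeros of $f$. Define

$$\alpha=\frac{s}{s+n},\qquad \beta=\min\Big\{\alpha,\frac2{n+1}\Big\},\qquad \gamma=\min\Big\{\alpha,\frac3{n+2}\Big\},$$

with $\alpha=1$ if $s=\infty$. Then $\gamma\ge2/n$ exactly when $n\ge4$ and $s\ge2n/(n-2)$.

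**Theorem 1:** Let $n\ge1$ and $0<s<\infty$, and let $L$ be sufficiently large in terms of $n,s,t_0$. For all large $m$,

$$c\,m^{-\beta}\le\sup_{\mathrm{A1}}|R_m-R_\infty|\le C\,m^{-\beta},$$

$$c\,m^{-\min\{\gamma,2/n\}}\le\sup_{\mathrm{A1,A2}}|R_m-R_\infty|\le C\,m^{-\min\{\gamma,2/n\}}.$$

Each supremum is over the problems that satisfy the indicated hypotheses.

**Theorem 2:** Let $n\ge4$ and $2n/(n-2)\le s<\infty$. Under A1 and A2, the function

$$\Lambda=\frac{\Gamma(1+2/n)}{2nV_n^{2/n}}\cdot\frac{(q-p)(q\nabla^2p-p\nabla^2q)}{f^{2+2/n}}$$

satisfies $\int|\Lambda|\le C$. With $c_2=\int\Lambda$,

$$R_m=R_\infty+c_2m^{-2/n}+o(m^{-2/n}). \tag{6}$$

The remainder is also at most $Cm^{-\gamma}$ in absolute value, uniformly over these problems.

**Theorem 3:** Let $n\ge1$ and $0<s\le\infty$, and let $\epsilon_m$ be any positive sequence tending to zero. There is a problem with $p,q\in C^s$ and equal priors, which satisfies A2 and whose mixture density has exactly one zero in $S$, such that

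$$\limsup_{m\to\infty}\frac{|R_m-R_\infty-\tilde c\,m^{-2/n}|}{\epsilon_m m^{-\gamma}}=\infty\qquad\text{for every real }\tilde c.$$

If A2 is not required, the same holds with $\beta$ in place of $\gamma$.

Theorem 2, together with Theorem 3 for $\epsilon_m=1/\log(m+1)$, gives the following.

**Corollary 1:** Let $0<s\le\infty$.

1. The law (6) holds for every $C^s$ problem satisfying A2 if and only if $n\ge4$ and $s\ge2n/(n-2)$.
2. In every dimension, some $C^\infty$ problem satisfying A2 has no expansion $R_m=R_\infty+\tilde c\,m^{-2/n}+O(m^{-3/n})$.
3. Without A2, the bound $R_m-R_\infty=O(m^{-2/n})$ fails for some $C^\infty$ problem in every dimension.

*Remarks:* The coefficient $c_2$ is the one in [4, Table VII]. What Theorem 2 adds is that this integral converges, and gives the correct term, however the densities vanish. For $s=\infty$, the first problem of Theorem 3 satisfies H1, H4, and H3 to every order. It violates H2 only because $f$ vanishes at one point.

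## IV. Asymptotic Analysis

In Sections IV-A to IV-C we assume A1 and prove the upper bounds. Section IV-D contains the constructions.

For $1\le j\le k$, let $Q_j(x)$ be the maximum of $|\partial p(x)|+|\partial q(x)|$ over partial derivatives $\partial$ of order $j$. Where $f(x)>0$, define

$$\ell(x)=\max\{r:\ r^s\le f(x),\ \ Q_j(x)r^j\le f(x)\text{ for }1\le j\le k\},\qquad T(x)=f(x)\ell(x)^n.$$

Roughly, $mT(x)$ is the number of sample points in the neighborhood of $x$ on which the densities are nearly constant. Note that $T\le C$.

### A. Technical Lemmas

*Lemma 1:* Let $E\subset\mathbb R$ be a measurable set of diameter at most $C$, and let $w\ge0$ be measurable. Suppose that every point of $E$ is the center of an interval $J$ with $0<|J|\le C$ and $\int_{E\cap J}w\le A|J|$. Then $\int_Ew\le CA$.

*Proof:* By the Vitali covering lemma, $E$ is covered by countably many of these intervals whose middle fifths are disjoint. Their total length is at most $C$. ∎

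*Lemma 2:* For all $t>0$,

$$\mu\{T\le t\}\le Ct^\alpha\quad\text{if }\alpha\le\tfrac2{n+1},\qquad\qquad \mu(S'\cap\{T\le t\})\le Ct^\alpha\quad\text{if }\alpha\le\tfrac3{n+2}.$$

*Proof:* If $\alpha\le2/(n+1)$, put $\kappa=1$ and $\Omega=S$. Otherwise put $\kappa=2$ and $\Omega=S'$; in this case $n\ge2$ and $s>2$. In both cases $\alpha\le(\kappa+1)/(n+\kappa)$.

*Reduction to lines.* Let $r=r(x)=(t/f(x))^{1/n}$. Let $\delta_1\le1$ be a small constant with $\delta_1f^{1/s}\le t_0/2$ on $S$. For $v$ in the grid $\mathcal V=\{-k,\dots,k\}^n/((k+1)\sqrt n)$, set

$$E_v=\{x\in\Omega:\ f(x)>0,\ \ r\le\delta_1f(x)^{1/s},\ \ x+rv\in S,\ \ f(x+rv)>4f(x)\}.$$

Points with $r>\delta_1f^{1/s}$ have $f\le Ct^\alpha$, so their total mass is at most $Ct^\alpha$.

Consider any other point $x\in\Omega$ that lies in no $E_v$. The vectors $v\in\mathcal V$ with $x+rv\in S$ include a product grid with $k+1$ points on each axis. At the corresponding points $x+rv$ we have $0\le p,q\le4f(x)$. The coefficients of a polynomial of degree $k$ are bounded by a constant times its largest absolute value on such a grid. Applying this to the Taylor polynomials of $p$ and $q$ gives

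$$Q_j(x)r^j\le C(f(x)+r^s)\le Cf(x).$$

Hence $\ell(x)\ge cr$ and $T(x)\ge ct$. It therefore suffices to prove $\mu(E_v)\le Ct^\alpha$ for each $v\ne0$.

By Fubini's theorem we may work on one line parallel to $v$, parametrized by length. Let $I$ and $E$ be its intersections with $S$ and $E_v$, and let $\phi$ be the restriction of $f$ to $I$. For each $y\in E$ there is a $y'\in I$ with $|y'-y|\le r(y)$ and $\phi(y')>4\phi(y)$.

*Localization.* Fix $y_0\in E$ and put

$$\rho=\max_{0\le j\le k}|\phi^{(j)}(y_0)|^{1/(s-j)}\in(0,C],\qquad \tau=t/\rho^{s+n}.$$

By Taylor's theorem there is a constant $\delta_2$, independent of $\delta_1$, such that on $I^*=I\cap[y_0-2\delta_2\rho,\ y_0+2\delta_2\rho]$,

$$|\phi^{(j)}-\phi^{(j)}(y_0)|\le\tfrac12\rho^{s-j}\qquad(0\le j\le k). \tag{7}$$

Let $J=[y_0-\delta_2\rho,\ y_0+\delta_2\rho]$, and take $\delta_1\le(2/3)^{1/s}\delta_2$. Every $y\in E\cap J$ then has $r(y)\le\delta_2\rho$, so $y'\in I^*$.

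The maximum defining $\rho$ is not attained at $j=0$, since (7) would then give $\phi(y_0')\le\frac32\phi(y_0)$. So by (7), some derivative of order between $1$ and $k$ has no zero in $I^*$. By Rolle's theorem, $\phi$ takes each value at most $k$ times there.

*Summation over levels.* For $\zeta$ an integer power of two, consider the points $y\in E\cap J$ with $\zeta/2\le\phi(y)/\rho^s<\zeta$. They satisfy

$$r(y)/\rho\le(2\tau/\zeta)^{1/n}. \tag{8}$$

Between $y$ and $y'$, the function $\phi$ takes the value $\zeta\rho^s$. These points therefore form a set of length at most $2k\rho(2\tau/\zeta)^{1/n}$, and they contribute at most

$$C\rho^{s+1}\tau^{1/n}\zeta^{1-1/n} \tag{9}$$

to $\int_{E\cap J}\phi$.

We next bound the levels that occur. If $\kappa=1$, then (7) gives

$$3\phi(y)<\phi(y')-\phi(y)\le C\rho^{s-1}r(y).$$

If $\kappa=2$, the reflected point $2y-y'$ also lies in $I^*$, because $y\in S'$. Since $\phi$ is nonnegative there,

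$$2\phi(y)<\phi(y')-2\phi(y)+\phi(2y-y')\le C\rho^{s-2}r(y)^2.$$

In both cases $\zeta\le C(r(y)/\rho)^\kappa$, and (8) gives $\zeta\le C\tau^{\kappa/(n+\kappa)}$.

Also, $r(y)\le\phi(y)^{1/s}$ implies $\phi(y)\ge t^\alpha=\tau^\alpha\rho^s$. Thus $\zeta>\tau^\alpha$, and taking $y=y_0$ shows that $\tau\le1$.

The sum of (9) over these levels is at most $C\rho^{s+1}\tau^{(\kappa+1)/(n+\kappa)}$ if $n\ge2$, and at most $C\rho^{s+1}\tau(1+\log(1/\tau))$ if $n=1$. In either case it is at most $C\rho^{s+1}\tau^\alpha=C\rho t^\alpha$. Lemma 1 now gives $\int_E\phi\le Ct^\alpha$. ∎

The next lemma controls the integral defining $c_2$. It uses the cancellation in $qp''-pq''$ to avoid a logarithmic loss in dimension four.

*Lemma 3:* If $2<s\le4$, then for each coordinate $i$,

$$\int_{S'}|q\,\partial_i^2p-p\,\partial_i^2q|\,f^{2/s-2}\,dx\le C.$$

*Proof:* Work on a line parallel to the $i$th axis, and put $\rho(y)=(|p''(y)|+|q''(y)|)^{1/(s-2)}\le C$. The integrand is at most $(\rho^s/f)^{1-2/s}$. So it suffices to integrate over $E=\{y\in S':0<f<\epsilon\rho^s\}$, where $\epsilon<1$ is a small constant.

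Fix $y_0\in E$ and write $\rho=\rho(y_0)$. Set $\tilde p(y)=\rho^{-s}p(y_0+\rho y)$, and define $\tilde q$ and $\tilde f$ likewise. These functions are defined and nonnegative on a fixed interval $[-\delta,\delta]$, and their $k$th derivatives have bounded Hölder constants. Moreover $\tilde f(0)<\epsilon$ and $|\tilde p''(0)|+|\tilde q''(0)|=1$. Since $s\le4$,

$$0\le\tilde p(y)+\tilde p(-y)=2\tilde p(0)+\tilde p''(0)y^2+O(|y|^s), \tag{10}$$

and similarly for $\tilde q$.

By (10) and nonnegativity, $\tilde p$ and $\tilde q$ are bounded. So are their Taylor polynomials, and hence their $C^s$ norms, independently of $\epsilon$.

Choosing first $y$ and then $\epsilon$ small in (10) gives $\tilde p''(0),\tilde q''(0)\ge-1/4$. Therefore $\tilde f''(0)\ge1/2$, and $\tilde f''\ge1/4$ on a fixed interval $[-\delta',\delta']$ with $\delta'\le\delta/2$. Let $z$ minimize $\tilde f$ on this interval, and put $a=\tilde f(z)^{1/2}<1$ and $w=y-z$. Then

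$$\tilde f(y)\ge a^2+w^2/8\qquad(|y|\le\delta').$$

For $|w|\le\delta/2$ we have $0\le\tilde p(z+w)\le a^2+\tilde p'(z)w+Cw^2$, which forces $|\tilde p'(z)|\le Ca$. With $\sigma=\min\{s,3\}>2$, Taylor's theorem yields

$$\tilde p(y)=\tfrac12\tilde p''(y)w^2+O(a^2+a|w|+|w|^\sigma),$$

and the same holds for $\tilde q$. The main terms cancel in $\tilde q\tilde p''-\tilde p\tilde q''$. Since $2-2/s\le3/2$ and $\tilde f\le C$,

$$\int_{-\delta'}^{\delta'}|\tilde q\tilde p''-\tilde p\tilde q''|\,\tilde f^{2/s-2}dy\le C\int_{-\delta}^{\delta}\frac{a^2+a|w|+|w|^\sigma}{(a^2+w^2)^{3/2}}\,dw\le C.$$

In the original variables, the integral over $|y-y_0|\le\delta'\rho$ is thus at most $C\rho$. Lemma 1 and Fubini's theorem finish the proof. ∎

### B. Local Estimates of the Risk

Fix $m\ge2$ and a point $x$ with $f(x)>0$. Functions written without an argument are evaluated at $x$. Let $g(y)=p(y)-\eta(x)f(y)$. Then $g(x)=0$, and the derivatives of $g$ of order $j$ at $x$ are bounded by $Q_j$. By (2), $D_m=\int e_m(x)\,dx$, where

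$$e_m(x)=(q-p)\,m\int_S g(y)\big(1-\psi(|y-x|,x)\big)^{m-1}dy. \tag{11}$$

Put $h=(mf)^{-1/n}$ and $\lambda=h/\ell=(mT)^{-1/n}$. From (3) and the definitions,

$$|e_m|\le f,\qquad Q_jh^j\le f\lambda^j,\qquad h^s\le f\lambda^s,\qquad \min\{f,h^s\}\le m^{-\alpha}. \tag{12}$$

For $r\le1$, the cube contains an orthant of $B(r,x)$. Equivalence of norms on polynomials, applied to the Taylor polynomial of $f$ on that orthant, gives $f\le Cr^{-n}\psi(r,x)+Cr^s$. (An estimate of this kind is used for $s\le2$ in [10].) Let $r_0=\delta_0f^{1/s}$, where $\delta_0$ is a small constant that ensures $r_0\le t_0/2$. Then

$$m\psi(r,x)\ge c(r/h)^n\qquad(r\le r_0). \tag{13}$$

By (3), the part of (11) with $|y-x|>r_0$ is at most

$$fe^{-c(r_0/h)^n}\le Cf(h/r_0)^s\le Ch^s \tag{14}$$

in absolute value.

*General Bound:* Expand $g$ about $x$ in the remaining part of (11). By (13), the term of degree $j$ contributes at most

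$$Cfm\int_0^\infty Q_jr^{j+n-1}e^{-c(r/h)^n}dr\le CQ_jh^j.$$

In the same way, the remainder contributes at most $Ch^s$.

The linear term, which is present only if $s>1$, integrates to zero over every sphere about $x$ contained in $S$. It therefore contributes nothing if $x\in S'$, and at most $CQ_1he^{-c(d/h)^n}$ otherwise. When $\lambda\le1$,

$$Q_1h\le\min\{f,Ch\}\le Cm^{-1/(n+1)},\qquad fe^{-c(d/h)^n}\le C/(md^n).$$

Using $|e_m|\le f$ when $\lambda>1$, we obtain

$$|e_m|\le Cf\min\{1,\lambda^{\min\{s,2\}}\}+C\min\Big\{m^{-1/(n+1)},\frac1{md^n}\Big\}\mathbf 1\{x\notin S'\}. \tag{15}$$

*Boundary Contribution Under A2:* Let $x\notin S'$, and suppose for definiteness that $p(x)=f(x)$. If $q(y)>0$ at some $y\in B(r_0,x)$, then A2 makes $p$ vanish near $y$. Taylor's theorem at $y$ would give $p(x)\le Cr_0^s=C\delta_0^sf(x)$, which is impossible for small $\delta_0$. Hence $q$ and $g$ vanish on $B(r_0,x)$. By (12) and (14),

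$$\Lambda(x)=0,\qquad |e_m(x)|\le C\min\{f,h^s\}\le Cm^{-\alpha}\qquad(x\notin S'), \tag{16}$$

where the first statement applies when $s>2$.

*Interior Contribution:* Suppose that $n\ge4$, $2<s\le4$, and $x\in S'$. The mean of $g$ over the sphere of radius $r\le r_0$ about $x$ is $r^2\nabla^2g(x)/(2n)+O(r^s)$. Here $\nabla^2g(x)=(q\nabla^2p-p\nabla^2q)/f$. Substituting $r=hz$ in (11) gives

$$e_m=\Lambda m^{-2/n}\,I_m/I_\infty+O(h^s), \tag{17}$$

where

$$I_m=\int_0^{r_0/h}z^{n+1}(1-\psi(hz,x))^{m-1}dz,\qquad I_\infty=\int_0^\infty z^{n+1}e^{-V_nz^n}dz=\frac{\Gamma(1+2/n)}{nV_n^{1+2/n}}.$$

By (13), $I_m\le C$. Together with (12), this gives

$$|e_m|\le C|\Lambda|m^{-2/n}+Cm^{-\alpha}. \tag{18}$$

Now let $\lambda\le1$. For $z\le r_0/h$, Taylor's theorem gives

$$m\psi(hz,x)=V_nz^n+O\big(\lambda^2(z^{n+2}+z^{n+s})\big).$$

We also have the elementary bound $|(1-\psi)^{m-1}-e^{-m\psi}|\le Cm^{-1}e^{-m\psi/2}$ for $0\le\psi\le1$. Finally, $m^{-1}=T\lambda^n\le C\lambda^2$ and $r_0/h\ge\delta_0/\lambda$. With (13), these facts imply $|I_m-I_\infty|\le C\lambda^2$.

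For every value of $\lambda$ we have $|\Lambda|m^{-2/n}\le CQ_2h^2\le Cf\lambda^2$. Using (17) when $\lambda\le1$, and $|e_m|\le f$ when $\lambda>1$, we conclude that

$$|e_m-\Lambda m^{-2/n}|\le Cf\min\{\lambda^2,\lambda^s\}. \tag{19}$$

### C. Upper Bounds

We prove the upper bounds of Theorem 1, and Theorem 2. Since $\|\cdot\|_{s'}\le C\|\cdot\|_s$ for $s'<s$, we may lower $s$ until $\alpha=\beta$ or, when A2 is assumed, until $\alpha=\gamma$.

*Without A2:* Here $\alpha=\beta<\xi$, where $\xi=\min\{s,2\}/n$. Split $S$ according to the dyadic size of $mT$. By Lemma 2, the first term of (15) has integral at most

$$C\sum_{i\ge0}2^{-i\xi}(2^i/m)^\alpha\le Cm^{-\alpha}. \tag{20}$$

The second term has integral $O(m^{-2/(n+1)})$ if $n\ge2$, and $O(m^{-1}\log m)$ if $n=1$. Both are $O(m^{-\beta})$.

*With A2 and $\gamma<2/n$:* Apply (15) and (20) on $S'$, and (16) elsewhere. This gives $|D_m|\le Cm^{-\gamma}$.

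*With A2 and $\gamma\ge2/n$:* Now $n\ge4$, and after lowering $s$,

$$\frac{2n}{n-2}\le s\le\frac{3n}{n-1}\le4.$$

Apply Lemma 3 with smoothness $2n/(n-2)$, for which the power of $f$ is $-1-2/n$. Together with (16), it gives $\int|\Lambda|\le C$.

If $\alpha>2/n$, then (16), (19), and Lemma 2 give

$$|D_m-c_2m^{-2/n}|\le Cm^{-\alpha}+C\sum_{i\in\mathbb Z}(2^i/m)^\alpha\min\{2^{-2i/n},2^{-si/n}\}\le Cm^{-\alpha},$$

because $2/n<\alpha<s/n$.

If $\alpha=2/n$, then (16) and (18) give $m^{2/n}|e_m|\le C(|\Lambda|+1)$, which yields the uniform bound. By (16) and (19), $m^{2/n}e_m\to\Lambda$ pointwise on $\{f>0\}$, so dominated convergence yields (6).

This proves Theorem 2, and with it the remaining upper bound of Theorem 1. ∎

### D. Lower Bounds

We first construct small pairs, one for each obstruction. Constants may now depend on the ball and the number $\epsilon$ below, but not on the sample sizes $m$ and $M$.

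*Lemma 4:* Let $s<\infty$ and $0<\epsilon<1$. Let a closed ball $U$ and an exponent $\theta$ be as in one of the following cases:

- (a) $U$ is interior to $S$, and $\theta=s/(s+n)$.
- (b) $n\ge2$, $U$ is interior to $S$, and $\theta=3/(n+2)$.
- (c) $n\ge2$, $U$ is centered on a face of $S$ and meets no other face, and $\theta=2/(n+1)$.

For all large $M$ there is a $C^\infty$ pair $\Pi_M$ supported in $U$, with mass and $C^s$ norms at most $\epsilon$, such that

$$D_M(\Pi_M)\ge cM^{-\theta}. \tag{21}$$

In cases (a) and (b), moreover,

$$D_m(\Pi_M)\le CM^{-\theta}(M/m)^{1/(n+2)}+C/m\qquad(2\le m\le M). \tag{22}$$

An interior ball also supports a fixed $C^\infty$ pair, equally small, with $D_m\ge cm^{-2/n}$ for all $m\ge2$.

*Proof:* Choose coordinates in which $U=B(4b,0)$; necessarily $b<1$. Take smooth radial cutoffs $\chi$ and $\chi_0$ with values in $[0,1]$. Let $\chi$ be supported in $U$ and equal to one on $B(3b,0)$. Let $\chi_0$ be supported in $B(b,0)$ and equal to one on $B(b/2,0)$. In each case below, the mass and the norms are at most $\epsilon$, uniformly in $a\in(0,1]$, once the constant $\delta$ is small.

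*(a)* Use (4) with

$$F=\delta a^{s/2}\chi\sin(x_1/a),\qquad G=\delta a^{s/2}\chi\cos(x_1/a).$$

Suppose that $h=(ma^s)^{-1/n}\le a$, and restrict (5) to $|x|\le b$ and $|y-x|\le bh$. There $\psi\le1/m$ for small $\delta$, and the bracket equals $\delta^2a^s\sin((x_1-y_1)/a)$. Hence

$$D_m\ge cma^{2s-2}h^{n+2}=ca^s(h/a)^2.$$

The choice $a=1$ gives the fixed pair. The choice $a=M^{-1/(s+n)}$ gives (21), and (22) follows from $D_m\le\int f\le Ca^s$.

*(b)* Use (4) with

$$F=\delta x_1\chi,\qquad G=\delta a\chi_0,\qquad a=M^{-1/(n+2)}.$$

Restrict (5) to $|x|\le b/4$, $|x_1|\le a$, and $|y-x|\le a$. There $\psi\le C/M$, and the bracket equals $\delta^2a(x_1-y_1)$. Hence

$$D_M\ge cM\cdot a\cdot a^2\cdot a^{n+2}=ca^3,$$

which is (21).

For (22), Assertion 1 shows that the region $|x-y|>b$ contributes at most $C/m$ to (5). In the remaining region the bracket vanishes unless $|x|\le2b$, and it is at most $Ca|x-y|$ in absolute value. For $|x|\le2b$ and $r\le b$, we have $\psi(r,x)\ge cr^n(x_1^2+r^2)$. Integrating first in $x_1$ gives

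$$D_m\le\frac Cm+Cma^2\int_0^\infty r^{n+1}(mr^n)^{-1/2}e^{-cmr^{n+2}}dr\le\frac Cm+Ca^2m^{-1/(n+2)},$$

which is (22).

*(c)* Orient the coordinates so that $S\cap U=\{x\in U:x_1\ge0\}$. With $a=M^{-1/(n+1)}$, put

$$f=\delta(x_1\chi+a\chi_0),\qquad p=\delta x_1\chi/4,\qquad q=f-p.$$

Then $\eta=(1-w)/4$, where $w=\delta a\chi_0/f$. Thus

$$D_M=\tfrac14\int(1-2\eta(x))(w(x)-w(y))\,d\nu_M,\qquad \tfrac12\le1-2\eta\le1.$$

Discarding the region $r=|x-y|>b$ costs $O(1/M)=o(a^2)$. After that, only points with $|x|\le2b$ contribute.

Given $x$ and $r$, the point $y$ has density proportional to $f$ on $\partial B(r,x)\cap S$. Let $\bar y$ and $\bar\chi$ be the unweighted means of $y_1$ and $\chi_0$ over this set. The face cuts off the part of the sphere on which $y_1$ is smallest. So $\bar y\ge x_1$, and $\bar y\ge x_1+cr$ if $x_1\le r/2$. Also $|\bar\chi-\chi_0(x)|\le Cr$.

The conditional mean of $w(y)$ is $a\bar\chi/(\bar y+a\bar\chi)$. The conditional mean of $w(x)-w(y)$ is therefore

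$$\frac{a\chi_0(x)(\bar y-x_1)}{(x_1+a\chi_0(x))(\bar y+a\chi_0(x))}+\frac{a\bar y\,(\chi_0(x)-\bar\chi)}{(\bar y+a\chi_0(x))(\bar y+a\bar\chi)}.$$

The first term is nonnegative. It is at least $c$ on the set where $|x|\le b/2$, $x_1\le a/2$, and $a<r\le b$. For these $x$ we have $f(x)\ge\delta a$, $\psi(a,x)\le C/M$, and $\psi(b,x)\ge c$. By (3), this set has $\nu_M$-measure at least $ca^2$.

The second term is at most $Car/f(x)$ in absolute value. Since $\psi(r,x)\ge cr^n(x_1+r)$, formula (3) bounds its contribution by

$$Ca\iint_0^b(1-\psi(r,x))^M\,dr\,dx\le Ca^2\iint_0^\infty e^{-cz^n(z+x_1/a)}\,dz\,dx,$$

where $x$ ranges over $S\cap B(2b,0)$ and the displayed limits refer to the inner integrals. By dominated convergence, this is $o(a^2)$. Hence $D_M\ge ca^2$, which is (21). ∎

*Completion of the proof of Theorem 1:* Complete a pair from Lemma 4 to a problem by adding suitable multiples of two fixed smooth bumps, one for each class. Keep the three supports separated. When A2 is required, place them all in $\{d>t_0\}$. The resulting problem satisfies A1 for large $L$, and by Assertion 1 the bumps change $D_M$ by only $O(1/M)$.

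Cases (a) and (c) give the first lower bound. Cases (a) and (b), together with the fixed pair, give the second. Only case (a) is needed when $n=1$, and the fixed pair is needed only when $2/n<\gamma$. All exponents used are thus less than one, so the term $O(1/M)$ is negligible. ∎

*Proof of Theorem 3:* We use the Baire category theorem. Let $x_*$ be the center of $S$. Let $\mathcal X_0$ consist of the $C^\infty$ problems with equal priors that vanish near $x_*$ and have $q=0$ on $\{d\le t_0\}$. Its closure $\mathcal X$ in $C^s\times C^s$ is a convex, complete metric space. Every member of $\mathcal X$ satisfies A2 and has $f(x_*)=0$.

For each integer $j\ge1$, the problems with $f>0$ on $S\cap\{|x-x_*|\ge1/j\}$ form a nonempty open subset $\mathcal G_j$ of $\mathcal X$. Taking convex combinations shows that $\mathcal G_j$ is dense.

Let $\mathcal F_j$ consist of the members of $\mathcal X$ for which some $\tilde c\in[-j,j]$ satisfies

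$$|D_m-\tilde c\,m^{-2/n}|\le j\epsilon_mm^{-\gamma}\qquad\text{for all }m.$$

This set is closed, because $R_m$ and $R_\infty=2\int pq/f$ are continuous under $L^1$ convergence of $(p,q)$. Any problem that lies in every $\mathcal G_j$ and in no $\mathcal F_j$ has the required properties. It therefore suffices to show that each $\mathcal F_j$ has empty interior.

Suppose not. The interior of $\mathcal F_j$ then contains a member of $\mathcal X_0$, which vanishes on an open neighborhood $W\subset\{d>t_0\}$ of $x_*$. Choose disjoint closed balls $U,U_1,U_2$ in $W\setminus\{x_*\}$. Mix this member with a small multiple of a problem whose two classes are bumps in $U_1$ and $U_2$. The result $\Pi'$ is still interior to $\mathcal F_j$.

Now add a pair $\Pi_M$ from Lemma 4 in $U$, and scale down the two bumps to restore the priors. Call the result $\Pi''_M$. If $\epsilon$ is small, then $\Pi''_M\in\mathcal F_j$ for all large $M$. When $s=\infty$, every neighborhood of $\Pi'$ contains a $C^{s'}$ neighborhood for some finite $s'$, and we apply the lemma with that $s'$.

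Use case (a) if $n=1$ or $\alpha\le3/(n+2)$, and case (b) otherwise. Then $\theta\le\gamma$ and $\theta<1$. By Assertion 1,

$$D_m(\Pi_M)=D_m(\Pi''_M)-D_m(\Pi')+O(1/m).$$

Both problems on the right lie in $\mathcal F_j$. Hence, uniformly in $M$,

$$D_m(\Pi_M)=\tilde c_M\,m^{-2/n}+o(m^{-\theta})\quad(m\to\infty),\qquad|\tilde c_M|\le2j. \tag{23}$$

Take $M=Km$ with $K$ a fixed integer. By (23),

$$K^{2/n}D_M(\Pi_M)-D_m(\Pi_M)=o(M^{-\theta}).$$

By (21) and (22), the same quantity is at least

$$\big(cK^{2/n}-CK^{1/(n+2)}\big)M^{-\theta}-CK/M.$$

Choosing $K$ large and letting $M\to\infty$ gives a contradiction.

For the statement without A2, let $x_*$ be the center of a face, drop the requirements involving $t_0$, and replace $\gamma$ by $\beta$. Use case (a) if $n=1$ or $\alpha\le2/(n+1)$. Otherwise use case (c), with $U$ centered on the face and $U\cap S\subset W\setminus\{x_*\}$. We reach (23) as before. Now $\theta\le\beta<2/n$, so (23) at $m=M$ already contradicts (21). ∎

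## V. Discussion

The problems of Theorem 3 come from a category argument, and they converge slowly along a subsequence. Assertion 2 also gives explicit problems that converge slowly at every large sample size.

*Example (Polynomial densities).* Let $n\ge2$. Let $\varphi$ be a smooth function that is strictly increasing on $[0,1]$, with $\varphi(0)=0$. Use (4) on $S$ with $(F,G)$ proportional to $(x_1,\varphi(x_2))$, normalized to have mass one.

Put $a=m^{-1/(n+2)}$ and $J_a=\{t\in[0,1]:a\le\varphi(t)\le2a\}$. Restrict (5) to the region

$$x_1,\,-y_1\in[a,2a],\qquad x_2\in J_a,\qquad |x_i|\le\tfrac12\ \ (i\ge3),\qquad 0\le y_i-x_i\le a\ \ (i\ge2).$$

There the bracket is at least $ca^2$. Also $f\le Ca^2$ on $B(|x-y|,x)$, so $\psi\le C/m$. Hence, for all large $m$,

$$R_m-R_\infty\ge cm\cdot a|J_a|\cdot a^n\cdot a^4=c\,|J_a|\,m^{-3/(n+2)}, \tag{24}$$

with $c$ depending on $\varphi$. For $\varphi(t)=t^j$ the densities are polynomials, and the lower bound is $cm^{-(3+1/j)/(n+2)}$. In the plane, $j=2$ gives $cm^{-7/8}$, whereas (1) would give $O(1/m)$. ∎

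*Example (Nearly extremal densities).* Take $\varphi(t)=e^{-1/|t|}$ in (24). The densities are $C^\infty$, and for all large $m$,

$$R_m-R_\infty\ge c\,m^{-3/(n+2)}/\log^2m.$$

In both examples A2 can be enforced by multiplying $F$ and $G$ by a radial cutoff equal to one near the origin, and shrinking the range of $x_3,\dots,x_n$. For $n=2$ and $n=3$, the second example then attains the worst-case order under A2 for large $s$, up to the factor $\log^2m$. ∎

Theorem 1 also bears on problems that do satisfy H2. At each fixed $m$, the quantity $D_m$ is continuous in $(p,q)$. Mixing our constructions with a sufficiently small uniform component of class 1 therefore makes $f$ strictly positive and preserves the lower bounds, as well as A2 where it was imposed. So a guarantee faster than the rates of Theorem 1 must depend on something beyond smoothness and A2, such as the value of $\min f$.

## VI. Conclusion

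For smooth class densities on a cube that do not overlap near its boundary, the leading correction in (1) is always valid without a lower bound on the density precisely when $n\ge4$ and $s\ge2n/(n-2)$. The next order can fail in every dimension. If overlap at the boundary is also allowed, even the order $m^{-2/n}$ can fail in every dimension.

In terms of sample size, bringing $R_m$ within $\epsilon$ of $R_\infty$ uniformly over a large Hölder ball takes on the order of

$$\epsilon^{-\max\{n/2,\ (n+2)/3,\ 1+n/s\}}\quad\text{with A2},\qquad \epsilon^{-\max\{(n+1)/2,\ 1+n/s\}}\quad\text{without A2}$$

labeled points. These results concern a single neighbor, the Euclidean metric, and bounded support. They do not cover the normal classes simulated in [4].

## Appendix: Tabulation of the Exponents

The table lists the exponent of $1/m$ for $s\ge6$.

| Setting | $n=2$ | $n=3$ | $n=4$ | $n=5$ | $n=6$ |
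|---|---|---|---|---|---|
| Leading correction in (1), under H2 and H4 | 1 | 2/3 | 1/2 | 2/5 | 1/3 |
| Worst case under A1 and A2 | 3/4 | 3/5 | 1/2 | 2/5 | 1/3 |
| Worst remainder in (6) under A1 and A2 | – | – | 1/2 | 3/7 | 3/8 |
| Worst case under A1 alone | 2/3 | 1/2 | 2/5 | 1/3 | 2/7 |
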